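\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{An Algebraic Solution of Newton's Problem\\
of Minimal Resistance in Dimension Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Newton asked which body of given height and radius meets the least
resistance in a rarefied medium. In the plane, and for monotone
profiles, the answer is a theorem of Silva and Torres: the triangle
is the only minimizer when the height exceeds the radius, while
lower bodies can be optimal in infinitely many ways. The existing
proofs go through the Pontryagin Maximum Principle, or through a
convex envelope and Jensen's inequality. Here we obtain the whole
theorem from the fact that $(u+p)^2\ge 1+u^2$ for $u\ge0$ and
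$p\ge1$. No differentiation and no convexity are used, and
existence, the minimal value and the list of all minimizers come
out in the same step. The same computation determines the local
minimizers of the problem without the monotonicity restriction.
\end{abstract}

\noindent\textbf{Keywords:} minimal resistance, planar bodies,
elementary proof.

\smallskip
\noindent\textbf{2020 Mathematics Subject Classification:}
49K05 (49Q10).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}

Newton's aerodynamical problem was posed for solids of revolution.
Its planar version asks for the symmetric figure of height $H$ and
half-width $r$ that is least slowed down by elastic collisions with
particles at rest. For convex figures the solution, a triangle or a
trapezium, was stated by Buttazzo and Kawohl \cite{BK} (see
\cite[\S3]{P}). Silva and Torres treated all monotone profiles and
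described all the minimizers \cite[Theorem~8]{ST}. This is the main
theorem with which we are concerned. They also found that, without
monotonicity, a local minimum exists exactly when $H>r/\sqrt3$
\cite[Theorem~6]{ST}.

We know of two routes to the main theorem. The first
\cite{ST,TP} uses the Pontryagin Maximum Principle, shows that
extremals are minimizers, and then identifies the extremals, either
by a critical point computation over polygonal profiles
\cite[\S5]{ST} or by a discussion of the Hamiltonian according to
the size of the multiplier \cite[\S4.1]{TP}. The second, the
simplest we have found in the literature, is taken by Plakhov
\cite[Lemma~1]{P} (for concave profiles with slopes in a given
interval) and by L\'opez \cite[\S6]{L}. One finds where $1/(1+u^2)$
is convex, solves a tangency equation, assembles the convex
envelope, applies Jensen's inequality to it, and combines the
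equality cases of two inequalities.

Our objective is to replace all of these steps by the expansion of
one square. We write the resistance, up to constants, as the
integral of a visibly nonnegative function, and read off the
profiles for which this function vanishes. The complete proof
consists of Proposition~\ref{prop} and the first two paragraphs of
\S\ref{sec:RP}. Its ingredients have a history. Integrating a
pointwise affine bound is the sufficiency argument of
\cite[Theorem~6]{TP}, and is known in elementary inequalities as
the tangent line trick. Our integrand is, up to a positive factor,
the classical excess function of Weierstrass, which appears in
factored form in \cite[proof of Theorem~5.3]{L} as a test for
strong local minima. What we add is the observation that this
expression, written as in \eqref{eq:D} and taken at the single
slope $p=\max\{1,H/r\}$, solves the global problem for all $H$ and
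$r$ with no theory behind it. In Remark~\ref{rem:two} we give a
variant, which we have not seen elsewhere, that produces this slope
instead of starting from it.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{The restricted and the unrestricted problem}

Given $r>0$ and $H>0$, the problem is
\begin{equation}
\label{eq:P}
\begin{gathered}
R[u]=\int_0^r\frac{dx}{1+u(x)^2}\longrightarrow\min\,,\\
\dot y(x)=u(x)\in\Omega\,,\qquad y(0)=0\,,\qquad y(r)=H\,.
\end{gathered}
\end{equation}
Following \cite{ST}, we call it \emph{restricted} if
$\Omega=[0,\infty)$ and \emph{unrestricted} if $\Omega=\mathbb R$,
and we take $y$ continuous with piecewise continuous derivative.
The admissible controls are thus the piecewise continuous functions
$u:[0,r]\to\Omega$ with
\[
\int_0^r u\,dx=H\,.
\]
Values at finitely many points are disregarded throughout.

An admissible $u$ is a \emph{local minimizer} if there is
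$\delta>0$ such that $R[v]\ge R[u]$ for every admissible $v$ with
$\sup|v-u|<\delta$. This is the usual weak local minimum.
Remark~\ref{rem:zigzag} shows that the unrestricted problem has no
strong one.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{An identity for both problems}

For a real number $p$, put
\begin{equation}
\label{eq:D}
D_p[u]=\int_0^r (u-p)^2\left[\frac{(u+p)^2}{1+u^2}-1\right]dx\,.
\end{equation}

\begin{proposition}
\label{prop}
For every real $p$ and every admissible control $u$,
\begin{equation}
\label{eq:id}
D_p[u]=(1+p^2)^2R[u]-(1+3p^2)\,r+2pH\,.
\end{equation}
In particular, $R$ and $D_p$ have the same minimizers, global or
local.
\end{proposition}

\begin{proof}
Since $(u-p)(u+p)=(1+u^2)-(1+p^2)$, the integrand of \eqref{eq:D} is
\[
\frac{(1+p^2)^2}{1+u^2}-2(1+p^2)+(1+u^2)-(u-p)^2
=\frac{(1+p^2)^2}{1+u^2}-(1+3p^2)+2pu\,.
\]
Integrate over $[0,r]$.
\end{proof}

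It remains to compare $(u+p)^2$ with $1+u^2$. Near $u=p$ the
comparison gives the threshold $p=1/\sqrt3$ of the unrestricted
problem, and on $u\ge0$ it gives the threshold $p=1$ of the
restricted one. The next two sections are independent of each other.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Unrestricted problem}
\label{sec:UP}

Let $\Omega=\mathbb R$, and suppose first that $p=H/r>1/\sqrt3$.
The bracket in \eqref{eq:D} equals $(2pu+p^2-1)/(1+u^2)$. It is
positive on the half-line $u>(1-p^2)/(2p)$, which contains $p$
because $3p^2>1$. For controls with values in this half-line we
have $D_p[u]\ge0$, with equality only for $u\equiv p$. Hence
$u\equiv H/r$ is a strict local minimizer.

Conversely, let $H>0$ be arbitrary and let $u$ be a local
minimizer. We begin with the classical argument of du Bois-Reymond.
Put $g(s)=2s/(1+s^2)^2$, let $\lambda$ be the mean of $g(u)$ over
$[0,r]$, and let $w=g(u)-\lambda$. The controls $u+\varepsilon w$
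are admissible, so
\[
0=\frac{d}{d\varepsilon}R[u+\varepsilon w]\Big|_{\varepsilon=0}
=-\int_0^r g(u)\,w\,dx=-\int_0^r w^2\,dx\,.
\]
Thus $2u=\lambda(1+u^2)^2$. This equation has finitely many real
roots, all with the sign of $\lambda$. As $H>0$, it follows that
$u$ is a positive step function.

Assume that $u$ takes a value $p\le1/\sqrt3$ on an interval of
length $3\ell>0$. For $0<\varepsilon<p$, change $u$ to
$p-2\varepsilon$ on the first third of that interval and to
$p+\varepsilon$ on the other two thirds. The new control $v$ is
admissible. Using $3p^2-1\le0$ and
$(p-2\varepsilon)^2<p^2<(p+\varepsilon)^2$, we get
\begin{align*}
D_p[v]-D_p[u]
&=4\ell\varepsilon^2\,
\frac{3p^2-1-4p\varepsilon}{1+(p-2\varepsilon)^2}
+2\ell\varepsilon^2\,
\frac{3p^2-1+2p\varepsilon}{1+(p+\varepsilon)^2}\\
&\le\frac{-16\ell p\varepsilon^3+4\ell p\varepsilon^3}{1+p^2}<0\,.
\end{align*}
For small $\varepsilon$ this contradicts local minimality. So all
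values of $u$ lie in $(1/\sqrt3,\infty)$. There
$g'(s)=2(1-3s^2)/(1+s^2)^3<0$, and $g(u)\equiv\lambda$ forces $u$
to be constant. Therefore $u\equiv H/r>1/\sqrt3$. We have proved
\cite[Theorem~6]{ST}, together with uniqueness.

\begin{theorem}
\label{thm:U}
The unrestricted problem \eqref{eq:P} has a local minimizer if and
only if $H>r/\sqrt3$. In that case the only one is $y(x)=Hx/r$, and
its resistance is $r^3/(r^2+H^2)$.
\end{theorem}

\begin{remark}
\label{rem:zigzag}
Legendre's zigzags (see \cite{BeK}) show that no profile is
minimal among all profiles uniformly close to it, and hence that
none is a global minimizer. Given $y$, take $a>\sup|\dot y|$ so
large that $r/(1+a^2)<R[\dot y]$. Cut $[0,r]$ into $n$ equal
intervals, and over each replace the graph by two segments of
slopes $a$ and $-a$ joining the same endpoints. The new profile has
resistance $r/(1+a^2)$ and is within $2ar/n$ of $y$.
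\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Restricted problem}
\label{sec:RP}

Let $\Omega=[0,\infty)$ and $p=\max\{1,H/r\}$. Since $u\ge0$ and
$p\ge1$,
\[
(u+p)^2\ge 1+u^2\,,
\]
with equality only when $p=1$ and $u=0$. So the integrand of
\eqref{eq:D} is nonnegative. By Proposition~\ref{prop}, the
minimizers of $R$ are exactly the admissible controls that make
this integrand vanish, provided there are any.

If $H>r$, then $p>1$ and the integrand vanishes exactly for
$u\equiv p=H/r$, which is admissible. If $H\le r$, then $p=1$ and
it vanishes exactly when $u$ takes no values other than $0$ and
$1$. Such a control is admissible precisely when $\{u=1\}$ has
length $H$; one may take $\{u=1\}=[a,a+H]$ for any $a\in[0,r-H]$.
Setting $D_p[u]=0$ in \eqref{eq:id} gives the minimal value, and
the main theorem is proved.

\begin{theorem}
\label{thm:R}
The restricted problem \eqref{eq:P} has a solution for all $r,H>0$.
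\begin{itemize}
\item If $H>r$, the only minimizer is $y(x)=Hx/r$, and the minimal
resistance is $r^3/(r^2+H^2)$.
\item If $H\le r$, the minimizers are exactly the profiles with
slope $1$ on a finite union of intervals of total length $H$ and
slope $0$ elsewhere, and the minimal resistance is $r-H/2$. There
are infinitely many of them if $H<r$, and one if $H=r$.
\end{itemize}
\end{theorem}

\begin{remark}
In \cite[Theorem~8]{ST} the value $H=r$ is counted among those with
infinitely many solutions. This is a slip: for $H=r$ all the
admissible controls listed there reduce to $u\equiv1$.
\end{remark}

\begin{remark}
The proof applies equally to every integrable $u\ge0$. So
Theorem~\ref{thm:R} holds for absolutely continuous profiles, with
measurable sets of measure $H$ in place of finite unions of
intervals.
\end{remark}

\begin{remark}
\label{rem:two}
One can also prove Theorem~\ref{thm:R} without knowing $p$ in
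advance, by letting each profile select its own slope. Given an
admissible $u\ge0$, put $S=r-R[u]>0$ and define $t>0$ by
$\int_0^r u/(1+u^2)\,dx=S/t$. The integrals of $u^k/(1+u^2)$ for
$k=0,1,2,3$ are then $r-S$, $S/t$, $S$ and $H-S/t$. Expanding the
squares, as in the proof of the Cauchy--Schwarz inequality,
\begin{align*}
0\le\int_0^r\frac{(u-t)^2}{1+u^2}\,dx&=rt^2-(1+t^2)S\,,\\
0\le t\int_0^r\frac{u\,(u-t)^2}{1+u^2}\,dx&=Ht-(1+t^2)S\,.
\end{align*}
Thus $S\le\min\{rt^2,Ht\}/(1+t^2)$. For $t\le H/r$ this bound is
$r/(1+t^{-2})$, which increases. For $t\ge H/r$ it is
$H/(t+t^{-1})$, which increases while $t<1$ and decreases
afterwards. Its only maximum point is therefore
$t=p=\max\{1,H/r\}$, and $S\le Hp/(1+p^2)$. Equality forces $t=p$
and makes the second integral vanish, so that $u\in\{0,p\}$. If
$H\ge r$ it makes the first vanish too, so that $u\equiv p$. These
are the controls of Theorem~\ref{thm:R}, and they attain the bound.
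\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Conclusion}

In dimension two, minimizing Newton's resistance is the same as
minimizing the integral \eqref{eq:D}, for any fixed $p$. For
monotone profiles the choice $p=\max\{1,H/r\}$ makes the integrand
nonnegative, and its zeros give all the solutions: the triangle
when $H\ge r$, and the infinitely many profiles with slopes $0$ and
$1$ when $H<r$. Neither optimality conditions nor convexification
are needed. For arbitrary profiles the same integral, together with
one first variation, shows that the triangle is the only possible
local minimizer, and that it is one precisely when $H>r/\sqrt3$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\begin{thebibliography}{9}

\bibitem{BeK} M. Belloni, B. Kawohl.
A paper of Legendre revisited,
Forum Mathematicum, Vol.~9, pp.~655--668, 1997.

\bibitem{BK} G. Buttazzo, B. Kawohl.
On Newton's problem of minimal resistance,
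Math. Intelligencer, Vol.~15, No.~4, pp.~7--12, 1993.

\bibitem{L} R. L\'opez.
Generalization of Newton's minimal resistance problem to Riemannian
surfaces, arXiv:2605.27029, 2026.

\bibitem{P} A. Plakhov.
On the structure of singular points of a solution to Newton's least
resistance problem, arXiv:2203.14235, 2022.

\bibitem{ST} C. J. Silva, D. F. M. Torres.
Two-dimensional Newton's problem of minimal resistance,
Control \& Cybernetics, 2006; arXiv:math/0607197.

\bibitem{TP} D. F. M. Torres, A. Yu. Plakhov.
Optimal control of Newton-type problems of minimal resistance,
Rend. Semin. Mat. Univ. Politec. Torino, Vol.~64, No.~1,
pp.~79--95, 2006; arXiv:math/0404237.

\end{thebibliography}

\noindent{\small Theorem and section numbers refer to the arXiv
versions.}

\end{document}
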